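# A short proof of the Kan–Song characterization of single-valued Bregman proximal mappings

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bregman distance; Moreau envelope; proximal mapping; essential strict convexity; Chebyshev function

**Abstract.** Let $g$ be a 1-coercive Legendre function on $\mathbb R^n$, let $f$ be a proper, lower semicontinuous, prox-bounded function whose domain meets that of $g$, and let $\lambda>0$ lie below the prox-boundedness threshold. Kan and Song proved that the Bregman proximal mapping $P_\lambda f$ is single valued on $\operatorname{int}(\operatorname{dom}g)$ exactly when $\lambda f+g$ is essentially strictly convex. They also gave equivalent conditions in terms of monotonicity and differentiability. We give a short proof of their full theorem. Convexity and its strictness both come from one inequality, by Fermat's rule, with no use of biconjugates, relative interiors or generalized gradients.

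## 1. Introduction

Let $f:\mathbb R^n\to(-\infty,+\infty]$ and $\lambda>0$. Let $g$ be a convex function that is differentiable on $U=\operatorname{int}(\operatorname{dom}g)$, with Bregman distance
$$D_g(w,x)=g(w)-g(x)-\langle\nabla g(x),w-x\rangle,\qquad w\in\mathbb R^n,\ x\in U.$$
The corresponding *Moreau envelope* and *proximal mapping* of $f$ are given on $U$ by
$$e_\lambda f(x)=\inf_w\Big\{f(w)+\frac1\lambda D_g(w,x)\Big\},\qquad P_\lambda f(x)=\operatorname*{argmin}_w\Big\{f(w)+\frac1\lambda D_g(w,x)\Big\}.$$

The choice $g=\frac12\|\cdot\|^2$ gives the classical notions [1,2]. If, moreover, $f$ is the indicator function of a closed set, then $P_\lambda f$ is the metric projection, and the Bunt–Motzkin theorem says that it is single valued only when the set is convex. Wang [3] extended this theorem from sets to functions, and Bauschke et al. [4] extended it to Bregman projections. Kan and Song [5, Theorem 4.3] found a common generalization. Under the assumptions listed in Section 2, they characterized the single-valuedness of $P_\lambda f$ in several ways, chief among them the essential strict convexity of
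$$h=\lambda f+g.$$
For later developments, see [6,7].

The difficult step is to show that $h$ is convex. Kan and Song use maximal monotonicity to identify $P_\lambda f\circ\nabla g^*$ with $\partial h^*$. They deduce that $h=h^{**}$ on the relative interior of $\operatorname{dom}h^{**}$, and then pass to the boundary. Strictness comes from its duality with smoothness, and the assertion about $e_\lambda f$ comes from a formula for the Clarke subdifferential.

Two other routes are available. One is to quote the theorem that a lower semicontinuous function with a suitably differentiable conjugate is convex; see Soloviov [8], Borwein and Vanderwerff [9, Section 4.5], and the related results in [10,11]. This moves the comparison of $h$ with $h^{**}$ into the quoted theorem. The other is to prove that the values of $h^{**}$ are attained by averages of values of $h$. This is done with Carathéodory's theorem by Benoist and Hiriart-Urruty [12], and with probability measures, in locally convex spaces, by Ruf and Schmidt [13].

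In this paper we verify the convexity inequality for $h$ directly. We maximize a smooth function of the slope, penalized by a small quadratic term, and substitute the first-order condition into the Young–Fenchel inequality. Boundary points need no separate treatment, and the same inequality gives strictness. Apart from textbook properties of the kernel $g$, the proof uses only compactness and differential calculus.

The theorem is due to Kan and Song, and quadratic regularization goes back to Moreau [1] and Minty [14]. For a function already known to be convex, it is a standard way to approximate a point by points of subdifferentiability [15, Chapter 16]. Our contribution is its use in Theorem 3.1 to establish convexity itself.

Section 2 reduces the problem to linear perturbations of $h$ and differentiates $h^*$. Section 3 proves the convexity of $h$ and then the full characterization.

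## 2. Coercivity of $\lambda f+g$ and differentiability of its conjugate

For a proper function $\phi:\mathbb R^n\to(-\infty,+\infty]$, we write
$$\phi^*(p)=\sup_w\{\langle p,w\rangle-\phi(w)\},\qquad \partial\phi(x)=\{p:\ x\text{ minimizes }\phi-\langle p,\cdot\rangle\},$$
and $\operatorname{dom}\partial\phi=\{x:\partial\phi(x)\ne\emptyset\}$. We call $\phi$ *1-coercive* if $\phi(w)/\|w\|\to+\infty$ as $\|w\|\to\infty$. We call it *essentially strictly convex* if it is convex, and strictly convex on each convex subset of $\operatorname{dom}\partial\phi$. It is *Legendre* if, in addition, it is lower semicontinuous and no set $\partial\phi(x)$ has more than one element.

A set-valued mapping $T$ is *monotone* if $\langle q-p,v-u\rangle\ge0$ whenever $u\in T(p)$ and $v\in T(q)$. It is *maximal monotone* if it also has no proper monotone extension. We identify singletons with their elements.

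**Definition 2.1** (*Prox-boundedness*). The function $f$ is *prox bounded* if $e_\mu f(x_0)>-\infty$ for some $\mu>0$ and some $x_0\in U$. The supremum of these $\mu$ is denoted by $\lambda_f$.

The requirement $x_0\in U$ is implicit in [5] (see the proof of Theorem 2.1 there) and explicit in [7, Definition 2.11].

**Standing assumptions.** Throughout, we make the assumptions of [5, Remark 1 and Theorem 4.3]:

- $g$ is Legendre and 1-coercive;
- $f$ is proper, lower semicontinuous and prox bounded, and $\operatorname{dom}f\cap\operatorname{dom}g\neq\emptyset$;
- $0<\lambda<\lambda_f$.

The proof quotes one result from convex analysis, which concerns $g$ alone.

**Lemma 2.1** (See [16, Corollary 13.3.1 and Theorems 23.5, 26.1 and 26.5]). *The function $g$ is differentiable on $U\neq\emptyset$, and $g^*$ is finite and differentiable on $\mathbb R^n$. The mapping $\nabla g:U\to\mathbb R^n$ is a homeomorphism with inverse $\nabla g^*$, and $g^*(\nabla g(x))=\langle\nabla g(x),x\rangle-g(x)$ for $x\in U$.*

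With $h=\lambda f+g$, put
$$M(p)=\operatorname*{argmin}_w\{h(w)-\langle p,w\rangle\},\qquad p\in\mathbb R^n.$$
By Lemma 2.1, $\lambda f(w)+D_g(w,\nabla g^*(p))=h(w)-\langle p,w\rangle+g^*(p)$. Minimizing over $w$ gives (cf. [5, Theorem 2.4])
$$P_\lambda f\circ\nabla g^*=M,\qquad \lambda\,e_\lambda f\circ\nabla g^*=g^*-h^*. \tag{2.1}$$

The next two facts are known. The first appears in [6, Proposition 2.4], and the second is a form of Danskin's theorem [17]. We include their proofs.

**Lemma 2.2.** *The function $h$ is proper, lower semicontinuous and 1-coercive. Consequently, every $M(p)$ is nonempty, $h^*$ is finite, and $h$ is bounded below.*

**Proof.** Properness and lower semicontinuity follow at once from the assumptions. Since $\lambda<\lambda_f$, there are $\mu>\lambda$ and an affine function $\ell$ with $\mu f+g\ge\ell$. For $\theta=\lambda/\mu\in(0,1)$,
$$h=\theta(\mu f+g)+(1-\theta)g\ \ge\ \theta\ell+(1-\theta)g,$$
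so $h$ is 1-coercive. Each function $h-\langle p,\cdot\rangle$ therefore has compact level sets and attains a finite minimum. $\square$

**Proposition 2.1.** *The mapping $M$ is single valued if and only if $h^*$ is differentiable on $\mathbb R^n$. In that case $M$ is continuous and $\nabla h^*=M$.*

**Proof.** For $u\in M(p)$ we have $h^*(q)\ge\langle q,u\rangle-h(u)=h^*(p)+\langle q-p,u\rangle$. Exchanging $p$ and $q$, we obtain
$$\langle q-p,u\rangle\le h^*(q)-h^*(p)\le\langle q-p,v\rangle\qquad\text{for }u\in M(p),\ v\in M(q). \tag{2.2}$$
The left inequality says that $p$ minimizes $h^*-\langle\cdot,u\rangle$. So if $h^*$ is differentiable, then $M(p)=\{\nabla h^*(p)\}$.

Conversely, suppose that $M$ is single valued. Let $p_k\to p$, $w_k=M(p_k)$ and $w=M(p)$. Then
$$h(w_k)-\langle p_k,w_k\rangle\le h(w)-\langle p_k,w\rangle .$$
By 1-coercivity, $\{w_k\}$ is bounded. By lower semicontinuity, each of its cluster points lies in $M(p)=\{w\}$. Thus $M$ is continuous, and (2.2) gives
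$$0\le h^*(q)-h^*(p)-\langle q-p,M(p)\rangle\le\|q-p\|\,\|M(q)-M(p)\|=o(\|q-p\|)$$
as $q\to p$. $\square$

## 3. Convexity of $\lambda f+g$ and the characterization of single-valued $P_\lambda f$

We begin with the central implication.

**Theorem 3.1.** *Under the standing assumptions, if $M$ is single valued, then $h$ is essentially strictly convex.*

**Proof.** Take distinct $a,b\in\operatorname{dom}h$ and $t\in(0,1)$, and put
$$x=ta+(1-t)b,\qquad c=t\,h(a)+(1-t)\,h(b).$$
The inequality $\langle p,y\rangle-h^*(p)\le h(y)$ is strict unless $y=M(p)$. Averaging it over $y=a$ and $y=b$, with weights $t$ and $1-t$, gives
$$\varphi(p):=\langle p,x\rangle-h^*(p)=h(M(p))+\langle p,\,x-M(p)\rangle<c\qquad\text{for all }p\in\mathbb R^n. \tag{3.1}$$

Thus $\varphi$ is bounded above, and by Proposition 2.1 it is differentiable with $\nabla\varphi(p)=x-M(p)$. For each integer $k\ge1$, the function $\varphi(p)-\frac1{2k}\|p\|^2$ therefore attains its maximum at some point $p_k$. Writing $w_k=M(p_k)$, Fermat's rule gives $p_k=k(x-w_k)$, and (3.1) becomes
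$$h(w_k)+k\|x-w_k\|^2<c. \tag{3.2}$$
Since $h$ is bounded below, $w_k\to x$. Hence $h(x)\le\liminf_k h(w_k)\le c$, and $h$ is convex.

If $x\in\operatorname{dom}\partial h$, then $x=M(p)$ for some $p$, and (3.1) reads $h(x)<c$. So $h$ is strictly convex on each convex subset of $\operatorname{dom}\partial h$. $\square$

**Theorem 3.2** (Kan and Song [5, Theorem 4.3]). *Let $g$ be a 1-coercive Legendre function on $\mathbb R^n$, and let $U=\operatorname{int}(\operatorname{dom}g)$. Let $f$ be proper, lower semicontinuous and prox bounded, with $\operatorname{dom}f\cap\operatorname{dom}g\ne\emptyset$, and let $0<\lambda<\lambda_f$. Then the five conditions below are equivalent:*

(i) *$P_\lambda f$ is single valued on $U$;*

(ii) *$P_\lambda f\circ\nabla g^*$ is a single-valued maximal monotone mapping;*

(iii) *$(\lambda f+g)^*$ is differentiable at every point of $\mathbb R^n$;*

(iv) *$e_\lambda f\circ\nabla g^*$ is differentiable at every point of $\mathbb R^n$;*

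(v) *$\lambda f+g$ is essentially strictly convex.*

*When $g$ is of class $C^2$ on $U$, with positive definite Hessian throughout $U$, they are also equivalent to:*

(vi) *$e_\lambda f$ is of class $C^1$ on $U$.*

**Proof.** By (2.1) and Lemma 2.1, condition (i) says that $M$ is single valued. Hence (ii) $\Rightarrow$ (i) is immediate, (i) $\Leftrightarrow$ (iii) is Proposition 2.1, and (i) $\Rightarrow$ (v) is Theorem 3.1. As $g^*$ is differentiable, (2.1) also gives (iii) $\Leftrightarrow$ (iv).

(v) $\Rightarrow$ (i). Since $h$ is convex, $M(p)$ is a nonempty convex subset of $\operatorname{dom}\partial h$. On this set $h$ is strictly convex and equals the affine function $\langle p,\cdot\rangle-h^*(p)$. So the set is a singleton.

(i) $\Rightarrow$ (ii). By (2.2), $M$ is monotone. Maximality follows from continuity by the usual argument (cf. [2, Example 12.7]). Suppose that $\langle q-p,M(q)-y\rangle\ge0$ for all $q$. Take $q=p+s(y-M(p))$ with $s>0$, divide by $s$, and let $s\searrow0$. This gives $-\|y-M(p)\|^2\ge0$, so $y=M(p)$.

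Finally, assume the additional hypothesis on $g$. If (i) holds, then $g^*$, $h^*$ and $\nabla g$ are of class $C^1$, and hence so is $e_\lambda f=\lambda^{-1}(g^*-h^*)\circ\nabla g$. This is (vi). Conversely, $\nabla g^*=(\nabla g)^{-1}$ is differentiable by the inverse function theorem, so (vi) implies (iv) by the chain rule. $\square$

**Remark 1.** Let $f$ be the indicator function of a closed set $C$ that meets $\operatorname{dom}g$. If every point of $U$ has a unique Bregman projection onto $C$, then Theorem 3.1 shows that $\operatorname{dom}h=C\cap\operatorname{dom}g$ is convex. For $C\subset U$ this is the result of [4] for 1-coercive Legendre kernels. For $g=\frac12\|\cdot\|^2$ it is the Bunt–Motzkin theorem.

**Remark 2.** The proof above bypasses [5, Theorem 4.2], whose main assertion is that $h$ is convex whenever $M$ is maximal monotone, even if $M$ is multivalued. The same computation proves this assertion. By Minty's theorem [14], $M+\frac1kI$ is onto when $M$ is maximal monotone, so there are $p_k$ and $w_k\in M(p_k)$ with $p_k=k(x-w_k)$. Averaging as in (3.1) gives (3.2) with $\le$ in place of $<$, and $h(x)\le c$ follows as before.
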